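\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\RR}{\mathbb R}
\newcommand{\Sph}{\mathbb S}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\inte}{\operatorname{int}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{On the existence of $K$--convex functions on variable ordered spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Algorithms for vector optimization under a variable order $K$ are often analyzed for $K$--convex objective functions. Affine functions are $K$--convex for every order. In this paper, the orders that admit a nonaffine $K$--convex function are investigated. It is shown that a closed order on $\RR^n$ does so if and only if all its cones share a ray. For circular cones on an arbitrary open convex set, the smallest aperture that admits such a function is determined up to a factor depending only on the number of objectives. It measures how well the axis of the cones is approximated by logarithms of quotients of positive concave functions. Furthermore, the cones must turn slowly with respect to the Hilbert metric of the domain. Slow turning is also sufficient after the loss of a factor $n$, and this loss is unavoidable. As an application, the assumption that all cones lie in one pointed cone is removed from the analysis of the inexact projected gradient method for unconstrained nonaffine $K$--convex problems whose cones contain no obtuse angle. Finally, examples show that the right angle is the exact threshold.
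\end{abstract}

\noindent{\bf Keywords:} Hilbert metric -- $K$--convexity -- Projected gradient method -- Variable order -- Vector optimization

\section{Introduction}

A variable order attaches to each decision $x$ its own cone $K(x)$, which tells which changes of the objective vector matter at $x$; see \cite{Eich} for the theory and its applications. Bello-Cruz and Bouza Allende \cite{BB14} adapted convexity to this setting. They call $F$ a $K$--convex function if each chord of its graph lies above the graph in the order of the point where the comparison is made. Under this assumption stationary points are weakly efficient, which is how their inexact projected gradient method \cite{BB17} reaches solutions. A companion notion, in which the cone depends on $F(x)$, underlies the subgradient methods of \cite{BBL}.

Local Lipschitz continuity, directional derivatives and subgradients of these functions were studied in \cite{BB14,BBL}, and the generation of $K$--convex test problems is the subject of \cite{BHR}. The closest rigidity result that we know is Proposition 3.1 of \cite{BB14}: the epigraph of a $K$--convex function is convex only if the order is constant. For constant orders, Gissler and Hoheisel \cite{GH} examine the smallest cone with respect to which a given map is convex. In a model, however, the order comes from the decision maker and cannot be fitted to the objective. This suggests a question which, to our knowledge, has not been raised:
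\begin{center}\emph{Which variable orders admit a $K$--convex function that is not affine?}\end{center}
For a constant cone containing a vector $e\ne0$, the function $\|x\|^2e$ settles the matter. For a variable order, $K$--convexity ties together the cones at distant points, and the answer depends on the geometry of the domain.

In this work, we answer the question exactly on $\RR^n$, where the cones must have a common ray. On any other open convex set they may turn infinitely many times. There we obtain a necessary and sufficient condition for circular cones, up to constants that are independent of the domain and of its dimension. We also compare this condition with a bound on the turning speed of the cones in the Hilbert metric. Lastly, the result on $\RR^n$ shows that a standing hypothesis of \cite{BB17} is superfluous for a natural class of unconstrained problems.

Some ideas come from other fields. The form of our condition is modeled on the description of BMO functions by logarithms of maximal functions, due to Coifman and Rochberg \cite{CR}. The functions that we construct have the logarithmic shape of the Kalton--Peck map \cite{KP}, and Section 5 uses the characteristic function of a convex cone \cite{Vin}. No theorem from these three papers is needed.

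Section 2 collects definitions and the basic properties of $K$--convex functions. Section 3 contains two rigidity theorems, of Liouville and of Schwarz type. The characterization for circular cones is proved in Section 4, and its relation to the Hilbert metric in Section 5. Section 6 treats the projected gradient method. Examples on the sharpness of the results are given in Section 7, and some remarks close the paper.

\section{Preliminaries}

Throughout, $m\ge2$, $\Omega\subseteq\RR^n$ is nonempty, open and convex, $\|\cdot\|$ is the Euclidean norm, and $\Sph$ is the unit sphere of $\RR^m$. A \emph{variable order} on $\Omega$ is a map $K\colon\Omega\rightrightarrows\RR^m$ whose values are closed, convex and pointed cones. It is \emph{closed} if its graph is closed in $\Omega\times\RR^m$. The dual cone of $K(x)$ is $K^*(x)$, and $J_F$ is the Jacobian of $F$.

\begin{definition}
A function $F\colon\Omega\to\RR^m$ is \emph{$K$--convex} \cite{BB14} if, for all $y,z\in\Omega$ and $\lambda\in[0,1]$,
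\[
\lambda F(y)+(1-\lambda)F(z)-F(x)\in K(x),\qquad\text{where } x:=\lambda y+(1-\lambda)z .
\]
We say that $K$ is \emph{admissible} if there is a $K$--convex function on $\Omega$ that is not affine.
\end{definition}

Given distinct $x,y\in\Omega$, let $(t_-,t_+):=\{t\in\RR: x+t(y-x)\in\Omega\}$. With the convention $1/(\pm\infty)=0$, the \emph{Hilbert distance} is
\begin{equation}\label{hilb}
d_\Omega(x,y):=\frac12\int_0^1\Big(\frac1{t-t_-}+\frac1{t_+-t}\Big)dt=\frac12\log\frac{1-1/t_-}{1-1/t_+},
\end{equation}
and $d_\Omega(x,x):=0$. It is continuous, and it is a metric when $\Omega$ contains no line. On $(0,\infty)$ it equals $\frac12|\log(y/x)|$.

Items (i) and (ii) of the next lemma are close to results in \cite{BB14} and in Section 3 of \cite{BBL}.

\begin{lemma}\label{basic}
Let $K$ be closed and let $F$ be $K$--convex. Then:
\begin{itemize}
\item[\bf(i)] Each $x_0\in\Omega$ is the center of a ball $B\subseteq\Omega$ such that $\bigcap_{x\in B}K^*(x)$ contains a basis of $\RR^m$. In particular, $F$ is locally Lipschitz.
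\item[\bf(ii)] If $F$ is differentiable at $x$, then $F(y)-F(x)-J_F(x)(y-x)\in K(x)$ for all $y\in\Omega$.
\item[\bf(iii)] If $x=\sum_i\lambda_iy_i$ is a finite convex combination of points of $\Omega$, then $\sum_i\lambda_iF(y_i)-F(x)\in K(x)$.
\end{itemize}
\end{lemma}
\begin{proof}
{\bf(i):} Take a basis $w_1,\dots,w_m$ in $\inte K^*(x_0)$. Each $w_i$ is positive on $K(x_0)\cap\Sph$. Since $K$ is closed and $\Sph$ is compact, $w_i\in K^*(x)$ for all $x$ in some ball $B$ around $x_0$. Hence each $\ip{w_i}{F}$ is convex on $B$, and so it is locally Lipschitz.

\noindent{\bf(ii):} For small $t>0$, apply the definition to $y$ and $z:=x-t(y-x)$. This gives $t(F(y)-F(x))+F(z)-F(x)\in K(x)$. Divide by $t$ and let $t\to0$.

\noindent{\bf(iii):} If $F$ is differentiable at $x$, average the inclusions in (ii). In general, Rademacher's theorem gives $h_k\to0$ such that $F$ is differentiable at $x+h_k$. Use the points $y_i+h_k$ and pass to the limit.
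\end{proof}

Our main tool is the set of all the vectors that appear in item (iii),
\[
U(x):=\Big\{\sum_i\lambda_iF(y_i)-F(x):\ x=\sum_i\lambda_iy_i \text{ is a finite convex combination in }\Omega\Big\}.
\]
Thus $0\in U(x)\subseteq K(x)$. For $v\in\RR^m$, define
\[
r(x):=\sup_{u\in U(x)}\|u\|,\qquad h_v(x):=\ip{v}{F(x)}+\sup_{u\in U(x)}\ip vu,\qquad W_v:=h_v+h_{-v}.
\]
The function $h_v$ is the concave envelope of $\ip vF$, and $W_v(x)$ is the width of $U(x)$ in the direction $v$.

\begin{lemma}\label{dich}
Let $K$ be closed and let $F$ be $K$--convex and nonaffine. Then:
\begin{itemize}
\item[\bf(i)] If $x=\lambda y+(1-\lambda)z$ with $\lambda\in(0,1)$, and $d:=\lambda F(y)+(1-\lambda)F(z)-F(x)$, then $d+\lambda U(y)\subseteq U(x)$.
\item[\bf(ii)] $r(x)>0$ for all $x\in\Omega$.
\item[\bf(iii)] If $\bigcap_{x\in\Omega}K(x)=\{0\}$, then $r$ is finite on $\Omega$. In this case $h_v$ and $W_v$ are finite concave functions, and $W_v(x)\ge|\ip vu|$ for all $u\in U(x)$.
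\end{itemize}
\end{lemma}
\begin{proof}
{\bf(i):} Substitute a convex combination representing $y$ into $x=\lambda y+(1-\lambda)z$. Note that, as $\Omega$ is open, suitable $\lambda$ and $z$ exist for every pair $x,y\in\Omega$.

\noindent{\bf(ii):} If $U(x)=\{0\}$ for one $x$, then (i) gives $U(y)=\{0\}$ for all $y$. This means that $F$ is affine.

\noindent{\bf(iii):} Suppose that $u_k\in U(y)$ and $\|u_k\|\to\infty$. We may assume that $u_k/\|u_k\|\to e\in\Sph$. Given any $x$, item (i) yields $d+\lambda u_k\in K(x)$, and so $e\in K(x)$. This contradicts the hypothesis. Hence $r$ is finite, and so are the concave envelopes $h_v$. The last inequality holds because $0\in U(x)$.
\end{proof}

Two known results will be used. The first is Theorem 1 of \cite{Aza}, and the second is the classical Minkowski--Radon inequality \cite{BF}.

\begin{fact}\label{aza}
For every concave $\omega\colon\Omega\to\RR$ and every $\tau>0$ there is a concave $f\in\mathcal C^\infty(\Omega)$ with $\omega\le f\le\omega+\tau$.
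\end{fact}

\begin{fact}\label{centroid}
If an affine function is nonnegative on an $n$-dimensional convex body, then its maximum there is at most $n+1$ times its value at the centroid.
\end{fact}

\section{Rigidity of $K$--Convex Functions}

We begin with the unconstrained case, where the question has an exact answer for cones of any shape.

\begin{theorem}\label{liouville}
A closed variable order $K$ on $\RR^n$ is admissible if and only if $\bigcap_{x\in\RR^n}K(x)\neq\{0\}$.
\end{theorem}
\begin{proof}
If $e\ne0$ belongs to all the cones, take $F(x):=\|x\|^2e$. Conversely, suppose that the intersection is $\{0\}$ and that $F$ is $K$--convex and nonaffine. By Lemma \ref{dich}(iii), $W_v=h_v+h_{-v}$ is a nonnegative concave function on $\RR^n$, so it is constant. Hence each $h_v$ is both concave and convex, that is, affine.

If $w\in K^*(x)$, then $0\in U(x)\subseteq K(x)$ implies $\ip w{F(x)}=-h_{-w}(x)$. Applying this to the basis in Lemma \ref{basic}(i), we see that $F$ is affine near every point. Thus $F$ is affine, a contradiction.
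\end{proof}

\begin{remark}
Closedness is needed. On $\RR$, fix $e\ne0$. Put $F(t):=0$ and $K(t):=\RR_+e$ for $t\le0$, and $F(t):=e$ and $K(t):=-\RR_+e$ for $t>0$. Then $F$ is $K$--convex.
\end{remark}

For Bishop--Phelps cones, a standard model of variable order \cite{Eich}, the criterion is explicit.

\begin{corollary}
Let $\ell\colon\RR^n\to\RR^m$ be continuous and let $K(x):=\{z:\|z\|\le\ip{\ell(x)}z\}$. Then $K$ is admissible if and only if the convex hull of $\ell(\RR^n)$ does not meet the open unit ball.
\end{corollary}
\begin{proof}
A vector $e\in\Sph$ lies in all the cones if and only if $\ip{\ell(x)}e\ge1$ for all $x$. By separation, such an $e$ exists exactly under the stated condition.
\end{proof}

Theorem \ref{liouville} fails on every $\Omega\neq\RR^n$; see Example \ref{spiral}. What remains true is a speed limit, which does not depend on $n$ or $m$.

\begin{theorem}\label{schwarz}
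Let $K$ be closed and admissible on $\Omega$, and let $\theta\in[0,\pi/2)$. Suppose that, for each $x$, any two nonzero vectors of $K(x)$ make an angle of at most $2\theta$. Then, for all $x,y\in\Omega$, there are unit vectors $e\in K(x)$ and $e'\in K(y)$ such that
\[
\angle(e,e')\le d_\Omega(x,y)\tan\theta .
\]
\end{theorem}
\begin{proof}
Let $F$ be $K$--convex and nonaffine. By Lemma \ref{dich}(ii), we may assume that $x\neq y$. For $t\in I:=(t_-,t_+)$, put $f(t):=F(x+t(y-x))$ and $K_t:=K(x+t(y-x))$.

If $f$ is affine, then Lemma \ref{dich}(i) holds with $d=0$. So $K(x)\cap K(y)$ contains $U(y)\neq\{0\}$, and we are done. We are also done if $\bigcap_{t\in I}K_t\neq\{0\}$. Otherwise Lemma \ref{dich}(iii), applied to $f$ on $I$, shows that the sets $U_f(t)$ associated with $f$ are bounded.

Choose $s_k<0$ and $s_k'>1$ in $I$ with $s_k\to t_-$ and $s_k'\to t_+$. Let $A_k$ be the affine map that agrees with $f$ at $s_k$ and $s_k'$, and let $u_k:=A_k-f$. Then $u_k(t)\in U_f(t)$ for $t\in(s_k,s_k')$. In particular $A_k(0)$ and $A_k(1)$ are bounded, and we may assume that $A_k$ converges to an affine map $A$. The function $u:=A-f$ is locally Lipschitz, is not identically zero, and satisfies $u(t)\in K_t$.

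Let $t$ be a point of differentiability of $f$. Lemma \ref{basic}(ii), used with the points $s_k$ and $s_k'$, gives
\[
u_k(t)-(t-s_k)u_k'(t)\in K_t,\qquad u_k(t)+(s_k'-t)u_k'(t)\in K_t .
\]
Set $p:=1/(t-t_-)$ and $q:=1/(t_+-t)$. Dividing by $t-s_k$ and $s_k'-t$, respectively, and taking limits, we obtain
\[
P:=pu(t)-u'(t)\in K_t,\qquad Q:=qu(t)+u'(t)\in K_t,\qquad P+Q=(p+q)u(t).
\]
The bound on the angles implies $\|P+Q\|\ge(\|P\|+\|Q\|)\cos\theta$. Hence $\|u'\|\le(p+q)(1+\sec\theta)\|u\|$ almost everywhere. By Gronwall's inequality, $u$ vanishes nowhere.

The component of $u'(t)$ orthogonal to $u(t)$ is that of $Q$. It is zero if $P=0$ or $Q=0$. Otherwise, with $\psi:=\angle(P,Q)\le2\theta$, its length is
\[
\frac{\|P\|\|Q\|\sin\psi}{\|P+Q\|}\le\frac{\|P+Q\|\sin\psi}{2(1+\cos\psi)}\le\frac{p+q}2\,\|u(t)\|\tan\theta ,
\]
where we used $\|P+Q\|^2\ge2\|P\|\|Q\|(1+\cos\psi)$. So the spherical curve $u/\|u\|$ has speed at most $\frac12(p+q)\tan\theta$. Integrating over $[0,1]$ and using \eqref{hilb} completes the proof.
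\end{proof}

\section{The Critical Aperture}

We now look for a condition that is also sufficient. Let $a=(a_1,\dots,a_m)\colon\Omega\to\Sph$ be continuous. For $\varepsilon\in(0,1)$, consider the closed variable order
\[
K_{a,\varepsilon}(x):=\{t(a(x)+z):t\ge0,\ \|z\|\le\varepsilon\}.
\]
This is the circular cone with axis $a(x)$ and half-angle $\arcsin\varepsilon$. Enlarging the cones preserves admissibility, so each axis has a threshold.

\begin{definition}
The \emph{critical aperture} $\varepsilon_*(a)$ is the infimum of the $\varepsilon\in(0,1)$ for which $K_{a,\varepsilon}$ is admissible, with $\varepsilon_*(a):=1$ if there is none. A number $\eta>0$ is \emph{feasible} for $a$ if there are concave functions $\omega_0,\dots,\omega_m\colon\Omega\to(0,\infty)$ such that
\begin{equation}\label{feas}
\Big|a_j(x)-\eta\log\frac{\omega_j(x)}{\omega_0(x)}\Big|\le\eta\qquad\text{for all }x\in\Omega,\ j=1,\dots,m .
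\end{equation}
The infimum of the feasible numbers is denoted by $\nu(a)$.
\end{definition}

Taking $\omega_j\equiv1$ shows that $\nu(a)\le1$. The main result of the paper, Theorem \ref{main} below, says that $\varepsilon_*(a)$ and $\nu(a)$ are comparable. We first show how positive concave functions produce $K$--convex ones. Let $e^1,\dots,e^m$ be the canonical basis of $\RR^m$, and put $e^0:=-(e^1+\dots+e^m)$. Let $p_0:=1/2$ and $p_j:=1/(2m)$ for $j\ge1$.

\begin{proposition}\label{construct}
Let $\eta>0$ and let $\omega_0,\dots,\omega_m$ be positive concave functions on $\Omega$. Define
\[
\Gamma:=\prod_{j=0}^m\omega_j^{p_j},\qquad \kappa:=\eta\sum_{j=1}^m\Big(\log\frac{\omega_j}{\omega_0}\Big)e^j,\qquad g^j:=\kappa+\frac{\eta}{p_j}e^j,\qquad F:=-\Gamma\kappa .
\]
If $x=\lambda y+(1-\lambda)z$ with $\lambda\in(0,1)$, then there are $c_0,\dots,c_m\ge0$ such that
\[
\lambda F(y)+(1-\lambda)F(z)-F(x)=\sum_{j=0}^mc_j\,g^j(x).
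\]
Moreover, they can be chosen not all zero if $\kappa(y)\neq\kappa(x)$.
\end{proposition}
\begin{proof}
All sums below run from $0$ to $m$. Fix $x$. For any $y\in\Omega$, put
\[
t_j(y):=\frac{\omega_j(y)\Gamma(x)}{\omega_j(x)\Gamma(y)},\qquad E_j(y):=t_j(y)-1-\log t_j(y)\ge0 .
\]
Then $\sum p_j\log t_j(y)=0$. Since $\sum e^j=0$, we also have $\kappa(y)=\kappa(x)+\eta\sum(\log t_j(y))e^j$. These identities give $\kappa(y)=\sum p_j(1+\log t_j(y))g^j(x)$, that is,
\[
F(y)=\sum p_j\Big(\Gamma(y)E_j(y)-\Gamma(x)\frac{\omega_j(y)}{\omega_j(x)}\Big)g^j(x).
\]
Using this formula at $y$, $z$ and $x$, we obtain the desired identity with
\[
\frac{c_j}{p_j}=\lambda\Gamma(y)E_j(y)+(1-\lambda)\Gamma(z)E_j(z)+\Gamma(x)\Big(1-\frac{\lambda\omega_j(y)+(1-\lambda)\omega_j(z)}{\omega_j(x)}\Big).
\]
The three terms are nonnegative. If all the $c_j$ vanish, then $t_j(y)=1$ for all $j$, and so $\kappa(y)=\kappa(x)$.
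\end{proof}

Gradient methods need smooth objectives, which the next lemma will provide.

\begin{lemma}\label{smooth}
For every positive concave $\omega$ on $\Omega$ there is a concave $\tilde\omega\in\mathcal C^\infty(\Omega)$ with $\sqrt\omega\le\tilde\omega\le3\sqrt\omega$.
\end{lemma}
\begin{proof}
By Fact \ref{aza}, for each $j\in\mathbb Z$ there is a smooth concave $q_j$ with
\[
2^{-j}\omega+2^j\le q_j\le2^{-j}\omega+2^{j+1}.
\]
Note that $q_j\to\infty$ locally uniformly as $|j|\to\infty$. The function $q:=\min_jq_j$ satisfies $2\sqrt\omega\le q\le3\sqrt\omega$; for the upper bound, take $2^j\in[\sqrt\omega/2,\sqrt\omega]$.

Let $\chi$ be a smooth convex function on $(0,\infty)$ with $\chi(1)=1$, $\chi'<0$ on $(0,2)$ and $\chi=0$ on $[2,\infty)$. The sum $S(x,t):=\sum_j\chi(q_j(x)/t)$ is locally finite for $t>0$, and $\partial_tS>0$ wherever $S>0$. Also $S(x,q(x)/2)=0$ and $S(x,q(x))\ge1$. So the equation $S(x,t)=1$ defines a smooth function $t=\tilde\omega(x)$ between $q/2$ and $q$.

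The function $(s,t)\mapsto t\chi(s/t)$ is convex, and it is nonincreasing in $s$. Hence $tS(x,t)$ is convex in $(x,t)$. Therefore the set $\{0<t\le\tilde\omega(x)\}=\{t>0,\ tS(x,t)\le t\}$ is convex, and $\tilde\omega$ is concave.
\end{proof}

\begin{theorem}\label{main}
Let $a\colon\Omega\to\Sph$ be continuous and let $\varepsilon\in(0,1)$.
\begin{itemize}
\item[\bf(i)] If $\varepsilon>8m\,\nu(a)$, then there is a nonaffine $K_{a,\varepsilon}$--convex function of class $\mathcal C^\infty$.
\item[\bf(ii)] If $K_{a,\varepsilon}$ is admissible, then $\nu(a)\le40m\,\varepsilon$.
\end{itemize}
Consequently, for every $n$ and every $\Omega$,
\[
\frac{\nu(a)}{40m}\le\varepsilon_*(a)\le8m\,\nu(a).
\]
\end{theorem}
\begin{proof}
Write $K:=K_{a,\varepsilon}$.

\noindent{\bf(i):} Take a feasible $\eta$ with $8m\eta<\varepsilon$, and functions $\omega_j$ as in \eqref{feas}. Apply Proposition \ref{construct} with $2\eta$ in place of $\eta$ and with the functions $\tilde\omega_j$ of Lemma \ref{smooth}. Then
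\[
|\kappa_j-a_j|\le(1+2\log3)\eta\le4\eta,\qquad \|g^j-\kappa\|\le4m\eta .
\]
Hence $\kappa(x)$ and all the $g^j(x)$ are within distance $8m\eta<\varepsilon$ of $a(x)$. They are therefore nonzero elements of $K(x)$, and the smooth function $F=-\Gamma\kappa$ is $K$--convex. Suppose that $F$ is affine. Since $K(x)$ is pointed, the coefficients $c_j$ always vanish, and so $\kappa$ is constant. In this case $\|x\|^2\kappa$ is the required function.

\medskip
\noindent{\bf(ii):} Put $\eta:=40m\varepsilon$. Since $\nu(a)\le1$, we may assume that $\eta<1$. We will prove that $\eta$ is feasible. Note that every $u\in K(y)$ satisfies
\begin{equation}\label{narrow}
\big\|u-\|u\|a(y)\big\|\le2\varepsilon\|u\|,\qquad |\ip vu|\le\varepsilon\|u\|\quad\text{for all unit vectors }v\perp a(y).
\end{equation}
If some $\bar e\in\Sph$ lies in all the cones, then the constants $\omega_0:=1$ and $\omega_j:=\exp(\bar e_j/\eta)$ satisfy \eqref{feas}. Otherwise, take a nonaffine $K$--convex function $F$. By Lemma \ref{dich}, $0<r<\infty$ and the widths $W_v$ are concave.

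For each $b\in\Sph$, choose an orthonormal basis $v_1(b),\dots,v_{m-1}(b)$ of $b^\perp$, and let $\Pi_b$ be the orthogonal projection onto $b^\perp$. Consider the concave function
\[
V_b:=\varepsilon W_b+\sum_{i=1}^{m-1}W_{v_i(b)} .
\]
By Lemma \ref{dich}(iii),
\begin{equation}\label{low}
V_b(y)\ge\varepsilon|\ip bu|+\|\Pi_bu\|\quad\text{for all }u\in U(y),\qquad\text{and so}\quad V_b\ge\varepsilon r>0 .
\end{equation}
We claim that $V_b(y)$ is much smaller for $b=a(y)$ than for $b$ at distance about $\eta$ from $a(y)$. On the one hand, $W_{a(y)}(y)\le r(y)$, and \eqref{narrow} gives $W_v(y)\le2\varepsilon r(y)$ for unit vectors $v\perp a(y)$. Thus
\[
V_{a(y)}(y)\le2m\varepsilon\,r(y).
\]
On the other hand, let $\rho:=\|b-a(y)\|\in[\eta/2,3\eta/2]$. As $\rho<3/2$,
\[
\|\Pi_ba(y)\|=\rho\sqrt{1-\rho^2/4}\ge\tfrac35\rho\ge12m\varepsilon .
\]
By \eqref{narrow}, $\|\Pi_bu\|\ge(12m-2)\varepsilon\|u\|\ge11m\varepsilon\|u\|$ for all $u\in U(y)$. So \eqref{low} yields $V_b(y)\ge11m\varepsilon\,r(y)$. Since $2\exp(3/2)<11$, we conclude that
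\begin{equation}\label{gap}
V_b(y)\ge\exp(3/2)\,V_{a(y)}(y)\qquad\text{whenever }\ \eta/2\le\|b-a(y)\|\le3\eta/2 .
\end{equation}

Let $b_1,\dots,b_m$ be the coordinates of $b$, and set $b_0:=0$ and $a_0:=0$. For $j=0,\dots,m$, define
\[
\omega_j(y):=\inf\big\{\exp(b_j/\eta)\,V_b(y):\ b\in\Sph,\ \|b-a(y)\|\le\eta/2\big\}.
\]
These functions are finite and positive. Moreover, $\omega_j/\omega_0$ lies between $\exp(a_j/\eta-1/2)$ and $\exp(a_j/\eta+1/2)$, so \eqref{feas} holds.

It remains to prove that $\omega_j$ is concave. For $b$ as in \eqref{gap}, we have $b_j\ge a_j(y)-3\eta/2$, and hence
\[
\exp(b_j/\eta)V_b(y)\ge\exp(a_j(y)/\eta)V_{a(y)}(y)\ge\omega_j(y).
\]
So the infimum does not change if the index set is enlarged within $\{b\in\Sph:\|b-a(y)\|\le3\eta/2\}$. Fix $y_0\in\Omega$ and a ball around $y_0$ on which $\|a(y)-a(y_0)\|\le\eta/2$. For all $y$ in this ball, we may use the same index set $\{b\in\Sph:\|b-a(y_0)\|\le\eta\}$. Thus $\omega_j$ is there the infimum of a fixed family of concave functions. Being locally concave on the convex set $\Omega$, it is concave.
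\end{proof}

The theorem also applies to cones that are not circular. Item (i) holds for every order whose cones contain those of $K_{a,\varepsilon}$, and item (ii) for every order whose cones are contained in them.

\section{Lipschitz Orders and the Role of the Dimension}

Theorem \ref{schwarz} suggests that $\varepsilon_*(a)$ should be comparable to the turning speed of $a$ in the Hilbert metric. We will see that this is true only up to a factor $n$. In this section, $\Omega$ contains no line.

\begin{lemma}\label{slack}
There are a function $\omega\colon\Omega\to(0,\infty)$ and affine functions $\ell_x$, $x\in\Omega$, such that
\[
\ell_x(x)=3\omega(x),\qquad \omega(y)\exp\Big(\frac{2d_\Omega(x,y)}{n+1}\Big)\le\ell_x(y)\quad\text{for all }x,y\in\Omega .
\]
\end{lemma}
\begin{proof}
Let $N:=n+1$. In the $N$-dimensional space of affine functions on $\RR^n$, let $\mathcal A$ be the cone of those that are nonnegative on $\Omega$. It has nonempty interior because $\Omega$ contains no line. For $x\in\Omega$, the set $\mathcal A_x:=\{\xi\in\mathcal A:\xi(x)\le1\}$ is a compact pyramid with apex $0$ and base $B:=\{\xi\in\mathcal A:\xi(x)=1\}$. Let $c_x$ be the centroid of $B$, and define
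\[
\omega(x):=(\vol\mathcal A_x)^{-1/N},\qquad \ell_x:=3\omega(x)c_x .
\]

Fix $y\neq x$. Let $\mu$, $s=c_x(y)$ and $M$ be the minimum, the mean and the maximum of $\xi(y)$ over $\xi\in B$. Each $\xi\in B$ satisfies $1+t(\xi(y)-1)\ge0$ for $t\in(t_-,t_+)$. Using a supporting hyperplane of $\Omega$ at each finite endpoint, and $\xi\equiv1$ for an infinite one, we get $\mu=1-1/t_+$ and $M=1-1/t_-$. So $M/\mu=\exp(2d_\Omega(x,y))$ by \eqref{hilb}. Also $M\le Ns$ by Fact \ref{centroid}.

By Markov's inequality, the convex set $B':=\{\xi\in B:\xi(y)\le2s\}$ has at least half the $n$-dimensional volume of $B$. Take $\xi_0\in B$ with $\xi_0(y)=\mu$. The convex set $\mathcal A_y$ contains the two pyramids with base $B'/(2s)$ and apexes $0$ and $\xi_0/\mu$. They lie on opposite sides of the hyperplane $\{\xi(x)=1/(2s)\}$, and their heights are in the ratio $1:(2s/\mu-1)$. Hence
\[
\vol\mathcal A_y\ge\frac{2s}\mu\cdot(2s)^{-N}\,\frac{\vol\mathcal A_x}2 .
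\]
It follows that
\[
\omega(y)\le2s\,\omega(x)(\mu/s)^{1/N}\le2N^{1/N}s\,\omega(x)(\mu/M)^{1/N}.
\]
Since $2N^{1/N}<3$, the result follows.
\end{proof}

\begin{theorem}\label{lip}
Let $L>0$. We say that $a\colon\Omega\to\Sph$ is $L$--Lipschitz if $\|a(x)-a(y)\|\le L\,d_\Omega(x,y)$ for all $x,y\in\Omega$.
\begin{itemize}
\item[\bf(i)] If $a$ is $L$--Lipschitz and $8m(n+1)L<\varepsilon<1$, then there is a nonaffine $K_{a,\varepsilon}$--convex function of class $\mathcal C^\infty$.
\item[\bf(ii)] On $\Omega=(0,\infty)^n$ there is an $L$--Lipschitz $a$ with $\displaystyle\varepsilon_*(a)\ge\frac1{40m}\cdot\frac{nL}{nL+2\pi}$.
\end{itemize}
Thus, for fixed $m$, the largest critical aperture of an $L$--Lipschitz axis on an $n$-dimensional domain is of order $\min\{1,nL\}$.
\end{theorem}
\begin{proof}
{\bf(i):} Put $\eta:=(n+1)L$ and $a_0:=0$. With the notation of Lemma \ref{slack}, define
\[
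Z_j(y):=\inf_{x\in\Omega}\exp(2a_j(x)/\eta)\,\ell_x(y),\qquad j=0,\dots,m .
\]
Each $Z_j$ is concave. Since $2|a_j(x)-a_j(y)|/\eta\le2d_\Omega(x,y)/(n+1)$, the lemma gives
\[
\exp(2a_j/\eta)\,\omega\le Z_j\le3\exp(2a_j/\eta)\,\omega .
\]
As $\frac12\log3<1$, the concave functions $\omega_j:=\sqrt{Z_j}$ satisfy \eqref{feas}. So $\nu(a)\le(n+1)L$, and Theorem \ref{main}(i) applies.

\medskip
\noindent{\bf(ii):} Let $R:=\exp(2\pi/L)$. For $k=0,\dots,n$, let $y^k$ be the point whose first $k$ coordinates equal $R$ and whose other coordinates equal $1$. By \eqref{hilb}, $d_\Omega(y^k,y^l)=\frac12\log R=\pi/L$ whenever $k\neq l$. Define
\[
\varphi(x):=\min\Big\{\pi,\ L\min_{k\text{ even}}d_\Omega(x,y^k)\Big\},\qquad a:=(\cos\varphi,\sin\varphi,0,\dots,0).
\]
Then $a$ is $L$--Lipschitz and $a_1(y^k)=(-1)^k$.

A positive concave function $\omega$ on $(0,\infty)^n$ is nondecreasing in each coordinate and satisfies $\omega(Ry^0)\le R\,\omega(y^0)$. Since $y^n=Ry^0$, the increments $\Delta_k(\omega):=\log\omega(y^k)-\log\omega(y^{k-1})$ are nonnegative and their sum is at most $\log R$. If $\eta$ is feasible, then \eqref{feas} with $j=1$ gives
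\[
2\le2\eta+\eta\big(\Delta_k(\omega_0)+\Delta_k(\omega_1)\big),\qquad k=1,\dots,n .
\]
Summing, we get $n\le\eta(n+2\pi/L)$. Hence $\nu(a)\ge nL/(nL+2\pi)$, and Theorem \ref{main} completes the proof.
\end{proof}

\begin{remark}
Admissibility cannot be tested on sections of bounded dimension. Fix $k\ge1$, $\varepsilon<1/(40m)$ and $L<\varepsilon/(8m(k+1))$. For large $n$, the axis in item (ii) gives an order $K_{a,\varepsilon}$ for which every $K_{a,\varepsilon}$--convex function is affine. Yet, by item (i), its restriction to every $k$-dimensional affine section of $\Omega$ is admissible.
\end{remark}

\section{Consequences for the Inexact Projected Gradient Method}

Consider the problem $K-\min F(x)$, $x\in C$, where $C$ is closed and convex, $F\in\mathcal C^1$, and each $K(x)$ has nonempty interior. A point $x\in C$ is \emph{weakly efficient} if there is no $y\in C$ with $F(y)-F(x)\in-\inte K(x)$. Let $G(x)\subseteq\Sph$ be a compact set generating the convex cone $K^*(x)$, and put
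\[
\phi(x,v):=\max_{w\in G(x)}\ip w{J_F(x)v},\qquad \Theta_\beta(x):=\min_{v\in C-x}\Big\{\frac{\|v\|^2}2+\beta\phi(x,v)\Big\}\le0 .
\]
The {\bf IPG Method} of \cite{BB17} has parameters $\delta\in[0,1)$, $\sigma,\gamma\in(0,1)$ and $\beta_k\in[\bar\beta,\hat\beta]\subset(0,\infty)$. At $x^k$, it selects $v^k\in C-x^k$ with
\begin{equation}\label{dir}
\|v^k\|^2/2+\beta_k\phi(x^k,v^k)\le(1-\delta)\Theta_{\beta_k}(x^k),
\end{equation}
and it stops if $v^k=0$. Otherwise it sets $x^{k+1}:=x^k+\gamma_kv^k$, where $\gamma_k$ is the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ such that
\begin{equation}\label{armijo}
F(x^k)-F(x^k+tv^k)+\sigma tJ_F(x^k)v^k\in K(x^k).
\end{equation}

The convergence results of \cite[Section 4]{BB17} assume that the cones $K(x)$ lie in a single closed, convex and pointed cone. Theorem \ref{liouville} lets us dispense with this assumption when $K(x)\subseteq K^*(x)$, that is, when no cone contains an obtuse angle. This covers all self-dual cones, such as rotated orthants and Lorentz cones.

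\begin{theorem}\label{ipg}
Suppose that
\begin{itemize}
\item[\bf(a)] $C=\RR^n$, and $F\in\mathcal C^1$ is $K$--convex and nonaffine.
\item[\bf(b)] $G$ is continuous with respect to the Hausdorff distance.
\item[\bf(c)] $K(x)\subseteq K^*(x)$ for all $x$.
\end{itemize}
Then there is $e\in\Sph$ such that $\Psi:=\ip eF$ is convex, its minimizers are weakly efficient, and it is nonincreasing along every sequence generated by the {\bf IPG Method}. Moreover, all accumulation points of such a sequence are weakly efficient.
\end{theorem}
\begin{proof}
Since $K(x)=\{z:\ip wz\ge0\text{ for all }w\in G(x)\}$, condition (b) implies that $K$ is closed. By Theorem \ref{liouville} and (c), there is $e\in\Sph$ with $e\in K(x)\subseteq K^*(x)$ for all $x$. Hence $\Psi$ is convex. As $e$ is positive on $\inte K(x)$, the minimizers of $\Psi$ are weakly efficient.

Put $\phi_k:=-\phi(x^k,v^k)$, which is nonnegative by \eqref{dir}. The vector $-J_F(x^k)v^k-\phi_ke$ has a nonnegative inner product with every element of $G(x^k)$. So it belongs to $K(x^k)$, and therefore $-\ip e{J_F(x^k)v^k}\ge\phi_k$. Now \eqref{armijo} gives
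\[
\Psi(x^k)-\Psi(x^{k+1})\ge\sigma\gamma_k\phi_k\ge0 .
\]
If a subsequence converges to $x^*$, then $\Psi(x^k)\to\Psi(x^*)$, and hence $\gamma_k\phi_k\to0$.

Suppose that $F(y)-F(x^*)\in-\inte K(x^*)$ for some $y$. By Lemma \ref{basic}(ii), $\phi(x^*,y-x^*)<0$. So a small positive multiple $v$ of $y-x^*$ satisfies $\|v\|^2/2+\bar\beta\phi(x^*,v)<0$. By \eqref{dir} and the continuity of $\phi(\cdot,v)$, there is $c>0$ with $\phi_k\ge c$ for all large $k$ in the subsequence. Also $\|v^k\|\le2\hat\beta\|J_F(x^k)\|$ by \eqref{dir}. As $J_F$ is continuous, there is $t_0\in(0,1]$ such that, for these $k$ and all $t\in(0,t_0]$,
\[
\|F(x^k+tv^k)-F(x^k)-tJ_F(x^k)v^k\|\le(1-\sigma)ct .
\]
Taking inner products with the elements of $G(x^k)$, we see that \eqref{armijo} holds for all such $t$. Thus $\gamma_k\phi_k\ge\gamma t_0c$ along the subsequence, a contradiction.
\end{proof}

\begin{remark}
If the angles inside the cones are bounded by some $\vartheta<\pi/2$, then all the cones lie in the circular cone with axis $e$ and half-angle $\vartheta$. In this case the assumption of \cite{BB17} is itself a consequence of (a) and (b).
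\end{remark}

\begin{remark}
In \cite{BBL} and \cite[Section 5]{BB17}, the order has the form $K(x)=\hat K(F(x))$. If $\hat K$ is closed and $F$ is continuous, then $K$ is closed, and so Theorems \ref{liouville} and \ref{schwarz} apply. In particular, a continuous nonaffine $\hat K$--convex function on $\RR^n$ takes all its values in a set on which the cones $\hat K(y)$ share a ray. Likewise, Theorem \ref{ipg} covers the {\bf FIPG Method} of \cite{BB17} with $\delta<1$, which is the {\bf IPG Method} for this $K$.
\end{remark}

\section{Illustrative Examples}

In the three examples below, $m=2$. The first one shows that Theorems \ref{liouville} and \ref{schwarz} cannot be improved.

\begin{example}\label{spiral}
Identify $\RR^2$ with $\mathbb C$. Let $b>0$ and $s:=\frac12+ib$, and define $\theta\in(0,\pi/2)$ by $\tan\theta=2b+8b^3$. On $(0,\infty)$, consider
\[
f(t):=-t^s,\qquad K(t):=\{t^{ib}z:\ |\operatorname{Im}z|\le\tan\theta\operatorname{Re}z\}.
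\]
For $t'=t\exp(2\rho)$, a direct computation gives
\[
f(t')-f(t)-f'(t)(t'-t)=t^s\exp(\rho)\big[\cosh\rho-\cos2b\rho+i(2b\sinh\rho-\sin2b\rho)\big].
\]
The real part of the bracket is at least $\cosh\rho-1$. The imaginary part is odd in $\rho$, and for $\rho\ge0$,
\[
0\le2b\sinh\rho-\sin2b\rho\le2b(\sinh\rho-\rho)+\frac{8b^3\rho^3}6\le(2b+8b^3)(\sinh\rho-\rho)\le(\cosh\rho-1)\tan\theta .
\]
Hence $f(t')-f(t)-f'(t)(t'-t)\in K(t)$ for all $t,t'$. Averaging two such inclusions shows that $f$ is $K$--convex.

Take $x=1$ and $y=\exp(1/b)$, with $b$ small. The smallest angle between $K(x)$ and $K(y)$ is $1-2\theta$, while $d_{(0,\infty)}(x,y)\tan\theta=1+4b^2$. Letting $b\to0$, we see that $\tan\theta$ cannot be replaced by $c\tan\theta$ in Theorem \ref{schwarz} for any constant $c<1$.

If $\Omega\neq\RR^n$, choose an affine $\ell$ that is positive on $\Omega$ and has infimum $0$ there. Then $f\circ\ell$ is convex with respect to $K\circ\ell$, whose cones make infinitely many full turns and share no ray. Since $f''(t)=|s|^2t^{s-2}$, no scalarization $\ip w{f\circ\ell}$ with $w\ne0$ is convex.
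\end{example}

The next example shows that the right angle in Theorem \ref{ipg}(c) is the exact threshold.

\begin{example}
Let $C=\RR$ and $\vartheta\in[\pi/2,\pi)$. Let $K(t)$ be the sector of opening $\vartheta$ whose axis has polar angle $\frac\pi2-\frac\vartheta2\sin\frac{\pi t}2$, and let $G(t)$ consist of its two inner unit normals. All the cones contain $(0,1)$, so $F(t):=(t,\mu t^2)$ is $K$--convex for every $\mu>0$.

For $\vartheta=\pi/2$, the union of the cones is a half-plane. So the assumption of \cite{BB17} fails, but Theorem \ref{ipg} applies.

Now let $\vartheta>\pi/2$ and $c:=-\cos\vartheta>0$. Then $G(1)=\{(1,0),(c,\sin\vartheta)\}$. Put $h:=\min\{1,c+2\mu\sin\vartheta\}$, and take $\delta=0$ and $\beta_k\equiv2/h$. At $x^0=1$ the direction is $v^0=-2$. For the unit step, the vector in \eqref{armijo} is $(2-2\sigma,-4\sigma\mu)$, which belongs to $K(1)$ if $\mu$ is small. So $x^1=-1$. By symmetry, the iterates are $1,-1,1,-1,\dots$. Neither point is weakly efficient, because $F(1)-F(-1)=(2,0)$ lies in $\inte K(1)$ and in $-\inte K(-1)$.
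\end{example}

The last example shows that, in the presence of constraints, no bound on the angles is enough.

\begin{example}
With $f$ and $K$ as in Example \ref{spiral}, let $R:=\exp(\pi/b)$, $C:=[1,R]$ and $F(t):=-t+\mu f(t)$ with $\mu>0$. This function is $K$--convex and nonaffine, and the cones are arbitrarily narrow when $b$ is small. The axis of $K(1)$ is $1$, and that of $K(R)$ is $-1$. For $(x,y)=(1,R)$ and for $(x,y)=(R,1)$, the three vectors
\[
-F'(x)(y-x),\qquad F(x)-F(y)+\sigma F'(x)(y-x),\qquad F(x)-F(y)
\]
tend to positive multiples of the axis of $K(x)$ as $\mu\to0$. So they lie in $\inte K(x)$ for small $\mu$. By the first inclusion, the exact direction at $x$ is $y-x$ when $\beta_k$ is a large constant. By the second, the unit step is accepted. The method therefore alternates between $1$ and $R$. By the third inclusion, neither point is weakly efficient.
\end{example}

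\section{Final Remarks}

The $K$--convexity of a nonaffine objective is a hypothesis on the order as much as on the function. On $\RR^n$ it forces a ray common to all the cones. On other domains it limits how the cones can turn, and for narrow cones the limit is described by logarithms of positive concave functions. Proposition \ref{construct} also gives explicit $K$--convex functions for orders with no common ray, which may serve as test problems.

The constants in Theorem \ref{main} depend on $m$, and item (ii) is informative only when $\varepsilon<1/(40m)$. We do not know whether a characterization with constants independent of $m$ is possible. For wide cones on a domain other than $\RR^n$, we have the necessary condition of Theorem \ref{schwarz} and the sufficient one of Theorem \ref{main}(i), but they do not match. Finally, Theorem \ref{ipg} concerns accumulation points and does not assert that the whole sequence converges.

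\begin{thebibliography}{99}
\bibitem{Aza} Azagra, D.: Global and fine approximation of convex functions. Proc. Lond. Math. Soc. 107 (2013), 799--824. arXiv:1201.4760.
\bibitem{BB14} Bello-Cruz, J.Y., Bouza Allende, G.: A steepest descent-like method for variable order vector optimization problems. J. Optim. Theory Appl. 162 (2014), 371--391.
\bibitem{BB17} Bello-Cruz, J.Y., Bouza Allende, G.: An inexact strategy for the projected gradient algorithm in vector optimization problems on variable ordered spaces. arXiv:1701.01710.
\bibitem{BBL} Bello-Cruz, J.Y., Bouza Allende, G., Lucambio P\'erez, L.R.: Subgradient algorithms for solving variable inequalities. Appl. Math. Comput. 247 (2014), 1052--1063. arXiv:1403.5784.
\bibitem{BF} Bonnesen, T., Fenchel, W.: Theorie der konvexen K\"orper. Springer, Berlin (1934).
\bibitem{BHR} Bouza Allende, G., Hern\'andez Escobar, D., R\"uckmann, J.-J.: Generation of $K$-convex test problems in variable ordering settings. Investigaci\'on Operacional 39 (2018).
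\bibitem{CR} Coifman, R.R., Rochberg, R.: Another characterization of BMO. Proc. Amer. Math. Soc. 79 (1980), 249--254.
\bibitem{Eich} Eichfelder, G.: Variable Ordering Structures in Vector Optimization. Springer, Berlin (2014).
\bibitem{GH} Gissler, A., Hoheisel, T.: A note on the $K$-epigraph. Optimization 72 (2023).
\bibitem{KP} Kalton, N.J., Peck, N.T.: Twisted sums of sequence spaces and the three space problem. Trans. Amer. Math. Soc. 255 (1979), 1--30.
\bibitem{Vin} Vinberg, E.B.: The theory of convex homogeneous cones. Trans. Moscow Math. Soc. 12 (1963), 340--403.
\end{thebibliography}
\end{document}
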